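\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{question}{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\T{{\mathbb T}}
\def\PP{{\mathcal P}}
\def\Var{{\rm Var}}
\def\cov{{\rm cov}}
\def\TV{d_{\rm TV}}
\def\ep{\varepsilon}

\begin{document}

\title[Positive periodic covariance representations]
{Positive periodic covariance representations \\ and wrapped normal laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study probability measures $\mu$ on the circle $\R/\Z$ that admit a
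covariance representation of H\"offding type with a positive mixing measure
whose marginals equal $c\mu$. Bobkov and Duggal proved that such a
representation exists when $\mu$ has a density bounded below by a constant
larger than $1/2$. We show that this threshold is sharp and find the best $c$
in terms of that constant. Conversely, positivity forces an explicit lower bound
on the density, which is optimal for every $c>0$. The main result is a sharp
rigidity theorem: as $c \to 0$, the largest possible total variation distance
from $\mu$ to the wrapped normal laws with variance parameter $c$ is
asymptotic to $(2\pi c)^{-1/2}\,e^{-1/(8c)}$.
\end{abstract}

\maketitle

\section{{\bf Positive mixing measures on the circle}}

\noindent
Let $\mu$ be a Borel probability measure on the circle $\T = \R/\Z$.
A periodic covariance representation for $\mu$ is an identity
\begin{equation}\label{rep}
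\cov_\mu(u,v) = \int_\T \int_\T u'(x) v'(y)\,d\lambda(x,y),
\end{equation}
valid for all smooth functions $u,v$ on $\T$. The finite signed measure
$\lambda$ is called a mixing measure.

The model for \eqref{rep} is a formula on the real line going back to H\"offding
\cite{H}. Let a random variable $X$ have distribution function $F$, mean $a$ and
finite variance $\sigma^2$. Then the analogue of \eqref{rep} holds for smooth
Lipschitz functions, with a measure whose density and marginal density are
\begin{equation}\label{hoeff}
H(x,y) = F(x \wedge y)\,(1 - F(x \vee y)), \qquad
h(x) = \E\,(X-a)\,1_{\{X > x\}};
\end{equation}
see \cite{B-D1}, Theorem 1.1 and Proposition 4.1. Representations are most useful
when $\lambda \geq 0$ and both marginals equal $c\mu$. They then imply subgaussian
concentration with parameter $c$, by an argument of Bobkov, G\"otze and Houdr\'e
\cite{B-G-H}. On the line, however, this happens only for the normal laws
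$\gamma_{a,c}$ with mean $a$ and variance $c$ (\cite{B-D1}, Proposition 4.2).

In connection with their work on spheres \cite{B-D2}, Bobkov and Duggal
\cite{B-D1} found that the circle is more flexible. For every $\mu$ and every $c$
there is exactly one signed mixing measure with marginals $c\mu$. They raised
the question of when it is positive, and gave a sufficient condition
(\cite{B-D1}, Corollary 7.1). If $\mu$, viewed on $(0,1)$, has variance $\sigma^2$
and density $p$, positivity holds for
\begin{equation}\label{BD}
p \geq \alpha > \frac12, \qquad c = \frac{\sigma - \sigma^2}{2\alpha - 1}.
\end{equation}
Our aim is to determine how far positivity can extend beyond this condition.

\begin{definition}
For $c>0$, let $\PP_c$ be the class of probability measures $\mu$ on $\T$ for which
\eqref{rep} holds with a measure $\lambda \geq 0$ having both marginals equal to
$c\mu$. We say that $\mu$ is admissible if it belongs to $\PP_c$ for some $c>0$.
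\end{definition}

The uniform distribution $m$ is in $\PP_c$ exactly when $c \geq \frac{1}{24}$
(\cite{B-D1}, Section 6). Another example is the wrapped normal law
$\tilde\gamma_{a,c}$, the image of $\gamma_{a,c}$ under reduction modulo 1.
It belongs to $\PP_c$, since the H\"offding measure of $\gamma_{a,c}$ may be wrapped
as well. In particular, admissible densities can take arbitrarily small values.

It turns out that for small $c$ there is almost nothing else in $\PP_c$.
Throughout, $\mu = p\,dx + \mu_s$ is the Lebesgue decomposition,
$\TV(\mu,\mu') = \sup_A |\mu(A) - \mu'(A)|$, and
$$
\alpha(\mu) = \operatorname*{ess\,inf} p, \qquad
\Delta_c(\mu) = \inf_a \TV(\mu,\tilde\gamma_{a,c}), \qquad
q(c) = \frac{1}{\sqrt{2\pi c}}\,e^{-1/(8c)}.
$$
The sign $\sim$ means that the ratio of the two sides tends to 1.

\begin{theorem}\label{main}
As $c \to 0$,
\begin{equation}\label{main1}
\sup_{\mu \in \PP_c} \Delta_c(\mu) \, \sim \, q(c).
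\end{equation}
Moreover,
\begin{equation}\label{main2}
\inf_{\mu \in \PP_c} \alpha(\mu) \, \sim \, 4c\,q(c), \qquad
\sup_{\mu \in \PP_c} \alpha(\mu) \, \sim \, e\,q(c).
\end{equation}
\end{theorem}

Thus the Gaussian characterization survives on the circle up to an exponentially
small error, and \eqref{main1} gives the exact asymptotic size of this error.
For comparison with \eqref{main2}, the wrapped normal law has
$\alpha(\tilde\gamma_{a,c}) \sim 2q(c)$. No regularity of $\mu$ is assumed.

In Section 2 we obtain the sharp form of \eqref{BD}. Section 3 states two optimal
inequalities valid for all $c>0$, and Section 4 constructs the examples needed for
optimality. Sections 5--7 contain the remaining proofs, ending with that of
Theorem \ref{main}.

\section{{\bf The threshold $1/2$ and the best constant}}

\noindent
We first rewrite the mixing measure of \cite{B-D1}, Theorem 5.1, in a form that does
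not depend on the choice of origin. Let $X$ have distribution $\mu$, and put
$$
K(x,y) = \cov\big(\{X-x\},\{X-y\}\big), \qquad x,y \in \T,
$$
where $\{\cdot\}$ is the fractional part. Integration by parts gives
$u(z) = \int u\,dm - \int_\T \{z-x\}\,u'(x)\,dx$. Hence $K(x,y)\,dx\,dy$ is a mixing
measure. Its marginals vanish, because $\int_\T \{X-y\}\,dy$ is constant.
Since $\int u'\,dm = \int v'\,dm = 0$, it follows that
\begin{equation}\label{lambda}
\lambda = K(x,y)\,dx\,dy + c\,(\mu \otimes m + m \otimes \mu - m \otimes m)
\end{equation}
is a mixing measure with marginals $c\mu$. It is the only one: the Fourier
coefficients $\hat\lambda(k,l)$ are determined by \eqref{rep} when $kl \neq 0$,
and by the marginals when $kl = 0$.

Call $x \in \T$ a \emph{regular point} if it is a Lebesgue point of $p$ and not an
atom of $\mu$. At such a point, $p(x)$ denotes the Lebesgue value. Almost all points
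are regular, and $\alpha(\mu)$ is the infimum of $p$ over them.

\begin{lemma}\label{crit}
We have $\mu \in \PP_c$ if and only if, for all regular points $x$ and $y$,
$$
\psi_c(x,y) := K(x,y) + c\,(p(x) + p(y) - 1) \geq 0.
$$
\end{lemma}

\begin{proof}
The singular part of \eqref{lambda} is non-negative, and its absolutely continuous
part has density $\psi_c$. So $\mu \in \PP_c$ means that $\psi_c \geq 0$ a.e.
If $x$ and $y$ are regular, possibly equal, then $K$ is continuous at $(x,y)$ by
dominated convergence. Hence $\psi_c(x,y)$ is the limit of the averages of $\psi_c$
over small squares centered at $(x,y)$.
\end{proof}

\begin{proposition}\label{thr}
{\rm (a)} Let $\frac12 < \alpha \leq 1$. The class $\PP_c$ contains all probability
measures $\mu \geq \alpha m$ if and only if
\begin{equation}\label{bestc}
c \geq \frac{3 - \alpha}{48\,(2\alpha - 1)}.
\end{equation}
{\rm (b)} A measure with a continuous $\frac12$-periodic density $p$ is admissible
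if and only if $\min p > \frac12$. In particular, the density
$1 + \frac12 \cos 4\pi x$ is not admissible.
\end{proposition}

\begin{proof}
Regard $X$ as taking values in $[0,1)$. For $0 \leq t < 1$, let
$W_t = X + \frac12\,1_{\{X < t\}}$. Since $\{X - t\} = X - t + 1_{\{X<t\}}$,
\begin{equation}\label{polar}
K(0,t) = \Var_\mu(W_t) - \frac14\,\P\{X < t\}\,\P\{X \geq t\}.
\end{equation}
If $\mu \geq \alpha m$, then
$$
\Var_\mu(W_t) \geq \alpha\,\Var_m(W_t) =
\alpha\,\Big(\frac{1}{12} - \frac{t(1-t)}{4}\Big) \geq \frac{\alpha}{48}.
$$
As the origin is arbitrary, $K \geq \frac{\alpha}{48} - \frac{1}{16}$ everywhere.
Thus $\psi_c \geq c\,(2\alpha - 1) - \frac{3-\alpha}{48}$, and \eqref{bestc} is
sufficient. For $\mu = \alpha m + \frac{1-\alpha}{2}\,(\delta_{1/4} + \delta_{3/4})$,
this lower bound is attained at the pair of regular points $(0,\frac12)$. Indeed,
$\P\{X < \frac12\} = \frac12$, and at both atoms $W_{1/2}$ equals $\frac34$, which is
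its mean under $m$. This proves (a).

In (b), suppose that $\min p \leq \frac12$, and rotate the circle so that
$p(0) = p(\frac12) = \min p$. The variable $W_{1/2}$ has a density on an interval of
length $\frac12$, so its variance is strictly less than $\frac{1}{16}$. By
\eqref{polar}, $\psi_c(0,\frac12) \leq K(0,\frac12) < 0$ for all $c>0$.
The converse follows from (a).
\end{proof}

Consequently, the condition $\alpha > \frac12$ in \eqref{BD} cannot be relaxed even to
$\alpha \geq \frac12$. The constant, on the other hand, is improved in \eqref{bestc}
by a factor of at least 3, since $\frac{1}{24} < \sigma^2 \leq \frac14$ under \eqref{BD}.

\section{{\bf Densities below the threshold}}

\noindent
Once $\alpha(\mu) < \frac12$, increasing $c$ makes $\psi_c$ smaller on a part of
the square, and positivity can no longer be achieved just by taking $c$ large.

\begin{question}
How small can the density of a measure in $\PP_c$ be, and what does a small value
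of the density imply about the rest of the measure?
\end{question}

The first part has an exact answer. Put
$$
I(c) = \int_0^1 e^{x(1-x)/(2c)}\,dx.
$$

\begin{theorem}\label{lower}
For every $c>0$,
$$
\inf_{\mu \in \PP_c} \alpha(\mu) = \alpha_*(c) :=
\frac{1}{1 + \big(1 + \frac{1}{4c}\big)\,I(c)}.
$$
\end{theorem}

The function $\alpha_*$ increases from $0$ to $\frac12$ on $(0,\infty)$. In particular,
every admissible measure dominates a positive multiple of $m$. Since
$I(c) \sim 1/q(c)$ as $c \to 0$, Theorem \ref{lower} contains the first relation
in \eqref{main2}.

For the second part, cut the circle at a regular point $x$. Denote by $\mu^x$ the
resulting measure on the interval $(x,x+1)$ of the real line, and by $a_x$ its mean.

\begin{theorem}\label{tv}
Let $\mu \in \PP_c$, $c>0$. For every regular point $x$,
\begin{equation}\label{tv1}
\TV(\mu^x,\gamma_{a_x,c}) \leq 2\,p(x).
\end{equation}
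The factor $2$ in \eqref{tv1} cannot be replaced by a smaller absolute constant.
Furthermore,
\begin{equation}\label{tv2}
\Delta_c(\mu) \leq 2\,\alpha(\mu), \qquad \mu_s(\T) \leq \alpha(\mu).
\end{equation}
\end{theorem}

So a single value of the density controls the distance to normality. The first
bound in \eqref{tv2} is informative precisely when $\alpha(\mu) < \frac12$, which
complements Proposition \ref{thr}. Both theorems are proved in Section 6.
Here is a consequence in which $c$ does not appear; we write
$\hat\mu(1) = \int e^{2\pi i x}\,d\mu(x)$.

\begin{corollary}
If the measures $\mu_n$ are admissible and $\alpha(\mu_n) \to 0$, then
\begin{equation}\label{limit}
\big(1 - |\hat\mu_n(1)|\big)\,\log \frac{1}{\alpha(\mu_n)} \, \to \, \frac{\pi^2}{4}.
\end{equation}
\end{corollary}

\begin{proof}
Let $\mu_n \in \PP_{c_n}$. Theorem \ref{lower} gives $c_n \to 0$. By Theorem \ref{main},
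$\log(1/\alpha(\mu_n)) \sim 1/(8c_n)$ and
$|\hat\mu_n(1)| = e^{-2\pi^2 c_n} + O(q(c_n))$.
\end{proof}

For the von Mises density, proportional to $e^{k \cos 2\pi x}$, the two factors in
\eqref{limit} are asymptotic to $1/(2k)$ and $2k$ as $k \to \infty$. For the wrapped
Cauchy law with parameter $r \to 1$, they equal $1-r$ and $\log\frac{1+r}{1-r}$.
The limits are $1$ and $0$. Hence all sufficiently concentrated laws in these two
families fail to be admissible, although their densities are positive and analytic.

\section{{\bf Extremal examples}}

\noindent
In this section we use the coordinate $z \in J = (-\frac12,\frac12)$. For a symmetric
probability measure $\mu$ on $J$, the function in \eqref{hoeff} is
$h(z) = \int_{(|z|,1/2)} t\,d\mu(t)$ a.e.

\begin{lemma}\label{suff}
Let $\rho = \mu - \frac{1}{c}\,h\,dz$. If $\rho \geq \frac12\,\rho(J)\,m$, then
$\mu \in \PP_c$.
\end{lemma}

\begin{proof}
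Put $\omega = \rho - \frac12\,\rho(J)\,m \geq 0$. The measure
$H\,dx\,dy + c\,(\omega \otimes m + m \otimes \omega)$ is non-negative and satisfies
\eqref{rep}. Its marginals are
$h\,dz + c\,\omega + c\,\omega(J)\,m = h\,dz + c\rho = c\mu$.
\end{proof}

\begin{example}\label{ex1}
For $c>0$ and $0 \leq r < \frac12$, let
$\mu_r = p_r\,dz + \frac{\ep_r}{2}\,(\delta_r + \delta_{-r})$, where
$$
p_r(z) = \ep_r\,\Big(e^{(1/4 - z^2)/(2c)} +
\frac{r}{2c}\,e^{(r^2 - z^2)/(2c)}\,1_{\{|z| < r\}}\Big)
$$
and $\ep_r$ is the normalizing constant. Direct integration gives
$h = c\,(p_r - \ep_r)$ a.e. Therefore
$$
\rho = \ep_r m + \frac{\ep_r}{2}\,(\delta_r + \delta_{-r}), \qquad \rho(J) = 2\ep_r,
$$
and $\mu_r \in \PP_c$. Also $\alpha(\mu_r) = \ep_r$. Computing the total mass, we find
\begin{equation}\label{exlow}
\lim_{r \to 1/2} \alpha(\mu_r) = \alpha_*(c).
\end{equation}
At the other end, $\mu_0$ has an atom of mass $\ep_0$. Since wrapped normal laws have
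no atoms,
\begin{equation}\label{exatom}
\Delta_c(\mu_0) \geq \ep_0 = \frac{1}{1 + I(c)} \sim q(c) \qquad (c \to 0).
\end{equation}
The atoms are only a convenience. The condition of Lemma \ref{suff} is preserved by
mixtures of symmetric measures. Averaging $\mu_r$ over short intervals of values of
$r$ therefore gives absolutely continuous members of $\PP_c$ that come arbitrarily
close to \eqref{exlow} and \eqref{exatom}.
\end{example}

\begin{example}\label{ex2}
For $0<c<\frac18$, define $r \in (0,\frac12)$ by $r^2 = \frac14 - 2c\,(1-8c)$.
Consider the normal density with flattened tails
$$
p(z) = \ep\,\exp\Big\{\frac{(r^2 - z^2)^+}{2c}\Big\}, \qquad z \in J.
$$
For $|z| \geq r$ we have $h(z) = \frac{\ep}{2}\,(\frac14 - z^2) \leq \ep c\,(1-8c)$.
For $|z| \leq r$ we have $h(z) = \ep c\,(1 - 8c) + c\,(p(z) - \ep)$.
So the density of $\rho$ equals $8c\ep$ on $[-r,r]$ and lies between $8c\ep$ and $\ep$
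elsewhere. Since $1 - 2r \leq 1 - 4r^2 \leq 8c$, we get $\rho(J) \leq 16 c\ep$. Hence
$\mu = p\,dz$ belongs to $\PP_c$. The normalization reads
$$
\frac{1}{\ep} = 1 - 2r + e^{1/(8c) - 1 + 8c} \int_{-r}^r e^{-z^2/(2c)}\,dz,
$$
which yields
\begin{equation}\label{exup}
\alpha(\mu) = \ep \sim e\,q(c) \qquad (c \to 0).
\end{equation}
\end{example}

\section{{\bf Cutting the circle}}

\noindent
The bounds in the opposite direction use Stein's method \cite{St, C-G-S}.
Estimating total variation by comparing $h$ with a multiple of $\mu$ is an idea of
Cacoullos, Papathanasiou and Utev \cite{C-P-U}; for a different, intrinsic version of
Stein's method on the circle, see Lewis \cite{L}. What we add is that one section
$\psi_c(0,\cdot)$ of a positive mixing density determines $p - h/c$ up to a constant,
while having integral at most $c\,p(0)$.

Let $\mu \in \PP_c$, and suppose that $0$ is a regular point. We regard $X$ as a random
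variable in $(0,1)$, and use the notation $a, \sigma^2, F, H, h$ from \eqref{hoeff}.
Note that $0<a<1$. For regular $x$, put
$$
p_0 = p(0), \qquad b = \frac{1}{c}\,\psi_c(0,0), \qquad
g(x) = \frac{1}{c}\,\psi_c(0,x),
$$
and let $\nu = g\,dx + \mu_s$. By Lemma \ref{crit}, all of these are non-negative.

\begin{lemma}\label{cut}
The measure $\nu$ has total mass $p_0$, and for all regular $x,y \in (0,1)$,
\begin{gather}
\sigma^2 = c\,(1 + b - 2p_0), \qquad
p(x) = \frac{h(x)}{c} + g(x) + p_0 - b, \label{cut1} \\
g(x) + g(y) \geq b - \frac{H(x,y)}{c}. \label{cut2}
\end{gather}
If $f$ is Lipschitz on $[0,1]$ and $f'$ is any bounded Borel version of its derivative,
then
\begin{equation}\label{stein}
\E\,\Big[f'(X) - \frac{X-a}{c}\,f(X)\Big] =
\int f'\,d\nu + (p_0 - b)\,(f(1) - f(0)).
\end{equation}
\end{lemma}

\begin{proof}
For regular $x \in [0,1)$, we have $\{X-x\} = X - x + 1_{\{X \leq x\}}$ a.s. Hence
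$$
K(x,y) = H(x,y) + \sigma^2 - h(x) - h(y)
$$
for regular $x,y$. As $h(0) = H(0,y) = 0$, this gives \eqref{cut1}. It also gives
$\psi_c(x,y) = H(x,y) + c\,(g(x) + g(y) - b)$, and so \eqref{cut2}. By \eqref{cut1},
$$
\mu = \nu + \Big(\frac{h}{c} + p_0 - b\Big)\,dx.
$$
Comparing total masses and using $\int_0^1 h\,dx = \sigma^2$, we obtain the mass of
$\nu$. Integrating $f'$ and using $\int_0^1 f'h\,dx = \E\,(X-a)f(X)$, we obtain
\eqref{stein}.
\end{proof}

We also need standard bounds on the solution of Stein's equation. A proof is included,
since the bound on $f'$ must hold at every point when $\mu_s \neq 0$.

\begin{lemma}\label{sol}
For every Borel set $A \subset \R$, there is a Lipschitz function $f$ on $\R$ such that
$$
f'(x) := 1_A(x) - \gamma_{a,c}(A) + \frac{x-a}{c}\,f(x)
$$
is a version of its derivative and, for all $x$,
$$
|f'(x)| \leq 1, \qquad
|f(x)| \leq \min\Big\{\sqrt{\frac{\pi c}{2}},\, \frac{c}{|x-a|}\Big\}.
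$$
\end{lemma}

\begin{proof}
Let $\varphi$ and $\Phi$ be the density and the distribution function of
$\gamma = \gamma_{a,c}$ at $x$, and let $z = (x-a)/c$. Put
$P = \gamma(A \cap (-\infty,x]) \leq \Phi$ and
$Q = \gamma(A \cap (x,\infty)) \leq 1 - \Phi$. The equation is solved by
$$
f(x) = \frac{1}{\varphi} \int_{-\infty}^x (1_A - \gamma(A))\,d\gamma =
\frac{P\,(1-\Phi) - Q\,\Phi}{\varphi}.
$$
Thus $|f| \leq \min(\Phi,1-\Phi)/\varphi$, and the usual Gaussian tail estimates give
the bound on $f$. Next,
$$
\gamma(A) - z f(x) =
P\,\Big(1 - \frac{z\,(1-\Phi)}{\varphi}\Big) + Q\,\Big(1 + \frac{z\,\Phi}{\varphi}\Big).
$$
Both brackets are non-negative by the same tail estimates, and the right-hand side
equals 1 when $P = \Phi$ and $Q = 1 - \Phi$. So it lies in $[0,1]$, and $|f'(x)| \leq 1$.
\end{proof}

\section{{\bf Proof of Theorems \ref{lower} and \ref{tv}}}

\noindent
Move a given regular point to the origin, and keep the notation of Section 5. Put
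$$
T = \frac{\int_0^1 e^{-(x-a)^2/(2c)}\,dx}
{(1-a)\,e^{-a^2/(2c)} + a\,e^{-(1-a)^2/(2c)}}.
$$
Let $f$ solve $f' = 1 + \frac{x-a}{c}\,f$ with $f(0) = -(1-a)\,T$. The function
$f(x)\,e^{-(x-a)^2/(2c)}$ has derivative $e^{-(x-a)^2/(2c)}$. By the choice of $T$,
this gives $f(1) = aT$. The same function is increasing, and $f(0) < 0 < f(1)$.
It follows that $f \leq f(1)$ on $[a,1]$ and $f \geq f(0)$ on $[0,a]$. Therefore
$$
(x-a)\,f(x) \leq a(1-a)\,T, \qquad f'(x) \leq 1 + \frac{a(1-a)}{c}\,T
\qquad (0 \leq x \leq 1).
$$
Inserting $f$ in \eqref{stein}, we arrive at the basic inequality
\begin{equation}\label{key}
1 \leq p_0\,\Big(1 + \frac{a(1-a)}{c}\,T\Big) + (p_0 - b)\,T.
\end{equation}

\begin{proof}[Proof of Theorem \ref{lower}]
By convexity of the exponential function, the denominator of $T$ is at least
$e^{-a(1-a)/(2c)}$. Since $b \geq 0$, \eqref{key} yields
\begin{equation}\label{key2}
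\frac{1}{p_0} \leq 1 + \Big(1 + \frac{1}{4c}\Big)\,e^{a(1-a)/(2c)}
\int_0^1 e^{-(x-a)^2/(2c)}\,dx.
\end{equation}
The exponential factor and the integral are both maximized at $a = \frac12$, where
their product is $I(c)$. Hence $p \geq \alpha_*(c)$ at all regular points.
The bound is optimal by \eqref{exlow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tv}]
To prove \eqref{tv1}, we may assume that $p_0 \leq 1$. In this case \eqref{key} implies
\begin{equation}\label{key3}
b - p_0 \leq \frac{a(1-a)}{c}\,p_0.
\end{equation}
For a Borel set $A$ and the function $f$ of Lemma \ref{sol}, identity \eqref{stein} reads
\begin{equation}\label{diff}
\P\{X \in A\} - \gamma_{a,c}(A) = \int f'\,d\nu + (p_0 - b)\,(f(1) - f(0)).
\end{equation}
The integral is at most $p_0$ in absolute value. So is the last term. For $b \leq p_0$
this follows from $|f(1) - f(0)| \leq 1$. For $b > p_0$ it follows from \eqref{key3} and
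$$
|f(1) - f(0)| \leq \frac{c}{1-a} + \frac{c}{a} = \frac{c}{a(1-a)}.
$$
This proves \eqref{tv1}. Reduction modulo 1 does not increase total variation, so
$\Delta_c(\mu) \leq 2p_0$. Also $\mu_s(\T) \leq p_0$, since $\mu_s \leq \nu$. Taking the
infimum over regular points gives \eqref{tv2}.

Finally, take the measure $\mu_0$ of Example \ref{ex1} and the regular point
$x = -\frac12$. The density there is $\ep_0 < \frac12$. The left-hand side of
\eqref{tv1} is at least $1 - (2\pi c)^{-1/2}$, because $\mu_0^x$ is supported on an
interval of length 1. Letting $c \to \infty$ shows that the factor 2 is optimal.
\end{proof}

\section{{\bf Proof of Theorem \ref{main}}}

\noindent
In view of Theorem \ref{lower}, \eqref{exatom} and \eqref{exup}, only two upper bounds
remain. Take any sequence $c \to 0$ and any measures $\mu \in \PP_c$ along it, and write
$\alpha = \alpha(\mu) > 0$. We have to show that
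\begin{equation}\label{goal}
\limsup \frac{\alpha}{q(c)} \leq e, \qquad
\limsup \frac{\Delta_c(\mu)}{q(c)} \leq 1.
\end{equation}
Choose the origin at a regular point with $\alpha \leq p_0 \leq (1+c)\,\alpha$, and use
the notation of Section 5. So far we have only used the positivity of one section of
$\psi_c$. The exact constants require the two-point condition \eqref{cut2} as well.

\vskip2mm
{\bf Step 1. Concentration.}
We begin with the argument of \cite{B-G-H}. If $u$ is smooth on $\T$ with $|u'| \leq 1$,
then for $t>0$, \eqref{rep} gives
$\cov_\mu(u,e^{tu}) \leq ct \int e^{tu}\,d\mu$. Integrating this differential inequality
for the Laplace transform, we get
$\E\,e^{t\,(u(X) - \E u(X))} \leq e^{ct^2/2}$. By approximation and Markov's inequality,
every 1-Lipschitz function $u$ on $\T$ satisfies
\begin{equation}\label{conc}
\P\{u(X) \geq \E\,u(X) + t\} \leq e^{-t^2/(2c)}, \qquad t>0.
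\end{equation}

Applying \eqref{rep} to $e^{2\pi i x}$ and its conjugate gives
$1 - |\hat\mu(1)|^2 \leq 4\pi^2 c$. Write $\hat\mu(1) = |\hat\mu(1)|\,e^{2\pi i\theta}$,
and let $u(x)$ be the distance from $x$ to $\theta$ on $\T$. Then
$$
8\,\E\,u(X)^2 \leq \E\,\big(1 - \cos 2\pi (X - \theta)\big) = 1 - |\hat\mu(1)|
\leq 4\pi^2 c,
$$
so $\E\,u(X) \leq 3\sqrt{c}$. The arc $\{u \geq \frac12 - \sqrt{c}\}$ has length
$2\sqrt{c}$. For $c < \frac{1}{64}$, \eqref{conc} therefore yields
$$
2\sqrt{c}\,\alpha \leq \exp\Big\{-\frac{1}{2c}\,\Big(\frac12 - 4\sqrt{c}\Big)^2\Big\}.
$$
In particular, $\liminf c\,\log(1/p_0) \geq \frac18$. Since the integral in \eqref{key2}
is at most 1, this forces $a \to \frac12$. By \eqref{cut1} and \eqref{key3},
$\sigma^2 \leq c + p_0/4 \to 0$. Hence $\E\,|X - \frac12| \to 0$. The function
$|x - \frac12|$, $0 \leq x \leq 1$, is 1-Lipschitz on $\T$, so for every fixed $t>0$,
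\begin{equation}\label{tail}
\P\Big\{\Big|X - \frac12\Big| \geq t\Big\} \leq \exp\Big\{-\frac{t^2 - o(1)}{2c}\Big\}.
\end{equation}

\vskip2mm
{\bf Step 2. A lower bound on $g$.}
Fix $\delta \in (0,\frac14)$ and put $\kappa = 1 - 2\sqrt{\delta}$. From now on, the
$O$- and $o$-terms may depend on $\delta$. Let $0 < x < \delta$ and
$1 - \frac{\kappa}{2} < y < 1$. Apply \eqref{tail} with $t = \frac12 - \delta$ and
$t = \sqrt{\delta}$. Since $(\frac12 - \delta)^2 + \delta = \frac14 + \delta^2$, we get,
for small $c$,
$$
\frac{H(x,y)}{c} = \frac{F(x)\,(1 - F(y))}{c} \leq
\eta := \frac{1}{c}\,\exp\Big\{-\frac{1}{8c} - \frac{\delta^2}{4c}\Big\}.
$$
The same bound on $H/c$ holds for $1 - \delta < x < 1$ and $0 < y < \frac{\kappa}{2}$.
By Theorem \ref{lower}, $\eta = o(\alpha)$.

With suprema taken over regular points, define
$$
\beta_0 = \sup_{0<x<\delta}\,(b - g(x))^+, \qquad
\beta_1 = \sup_{1-\delta<x<1}\,(b - g(x))^+, \qquad
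D = \frac{\beta_0 + \beta_1}{2\alpha}.
$$
From \eqref{cut2} and $g \geq 0$ we conclude that, at all regular points of $(0,1)$,
$$
g \geq g_* := (\beta_1 - \eta)\,1_{(0,\,\kappa/2)} +
(\beta_0 - \eta)\,1_{(1 - \kappa/2,\,1)}.
$$
Thus a drop of $g$ below $b$ near one endpoint forces a lower bound on $g$ over almost
the whole opposite half of the interval. The measure $\nu_* = \nu - g_*\,dx$ is
non-negative, and its total mass is
\begin{equation}\label{mass}
p_0 - \kappa D\alpha + \kappa\eta = \big(1 - \kappa D + o(1)\big)\,\alpha.
\end{equation}
In addition, $g \geq b - \beta_0$ a.e. on $(0,\delta)$, so that
$\delta\,(b - \beta_0) \leq p_0$. Consequently,
\begin{equation}\label{bounded}
0 \leq D \leq \frac{1}{\kappa} + o(1), \qquad \beta_0,\ \beta_1,\ b = O(\alpha).
\end{equation}

\vskip2mm
{\bf Step 3. The distance to normality.}
Rewrite \eqref{diff} as
$$
\P\{X \in A\} - \gamma_{a,c}(A) =
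\int f'\,d\nu_* + \int_0^1 f' g_*\,dx + (p_0 - b)\,(f(1) - f(0)).
$$
The first integral is bounded in absolute value by \eqref{mass}. The other two terms
form a linear combination of the values of $f$ at four points, with coefficients
$O(\alpha)$. By Lemma \ref{sol}, they are $O(\alpha\sqrt{c})$ uniformly in $A$. Hence
\begin{equation}\label{step3}
\Delta_c(\mu) \leq \big(1 - \kappa D + o(1)\big)\,\alpha.
\end{equation}

\vskip2mm
{\bf Step 4. The size of $\alpha$.}
For small $c$ we have $\delta < a < 1 - \delta$. On $[0,a]$, consider the non-decreasing
functions
$$
w(x) = \frac{h(x)}{c} = \frac{1}{c}\,\E\,(a - X)\,1_{\{X \leq x\}}, \qquad
s(x) = \frac{a^2 - (a-x)^2}{2c}.
$$
They vanish at $0$, and $dw \geq p\,ds$ as measures. By \eqref{cut1}, almost everywhere
$$
p \geq w + \alpha - \beta_0 \ \ \text{on } (0,\delta), \qquad
p \geq w - b \ \ \text{on } (\delta,a).
$$
Therefore $(w + \alpha - \beta_0)\,e^{-s}$ is non-decreasing on $[0,\delta]$, and
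$(w - b)\,e^{-s}$ is non-decreasing on $[\delta,a]$.

Since $s(\delta) \to \infty$, by \eqref{bounded} there is, for small $c$, a point
$x_1 \in [0,\delta)$ with $s(x_1) = \beta_0/\alpha$. As $p \geq \alpha$ a.e., we have
$w(x_1) \geq \alpha s(x_1) = \beta_0$. Using the two monotonicity properties on
$[\delta,a]$ and $[x_1,\delta]$, and then \eqref{bounded}, we obtain
\begin{align*}
w(a)\,e^{-s(a)} &\geq (w(\delta) - b)\,e^{-s(\delta)} \\
&\geq \alpha\,e^{-\beta_0/\alpha} - (\alpha + b)\,e^{-s(\delta)}
= (1 - o(1))\,\alpha\,e^{-\beta_0/\alpha}.
\end{align*}
The reflection $x \mapsto 1-x$ replaces $(a,\beta_0)$ by $(1-a,\beta_1)$ and preserves
$w(a) = \frac{1}{2c}\,\E\,|X-a|$. Thus
$$
w(a) \geq (1 - o(1))\,\alpha\,e^{a^2/(2c) - \beta_0/\alpha}, \qquad
w(a) \geq (1 - o(1))\,\alpha\,e^{(1-a)^2/(2c) - \beta_1/\alpha}.
$$
Taking the geometric mean and using $a^2 + (1-a)^2 \geq \frac12$, we get
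$$
w(a) \geq (1 - o(1))\,\alpha\,e^{1/(8c) - D}.
$$
On the other hand, apply \eqref{tv1} to the function $\min\{(a-x)^+,1\}$, which takes
values in $[0,1]$. Since $p_0$ is exponentially small by Step 1,
$$
w(a) = \frac{1}{c}\,\E\,(a-X)^+ \leq \frac{1}{c}\,\Big(\sqrt{\frac{c}{2\pi}} + 2p_0\Big)
= \frac{1 + o(1)}{\sqrt{2\pi c}}.
$$
The last two estimates give
\begin{equation}\label{step4}
\alpha \leq (1 + o(1))\,e^D\,q(c).
\end{equation}

\vskip2mm
{\bf Step 5. Conclusion.}
By \eqref{bounded}, \eqref{step3} and \eqref{step4},
$$
\limsup \frac{\alpha}{q(c)} \leq e^{1/\kappa}, \qquad
\limsup \frac{\Delta_c(\mu)}{q(c)} \leq \max_{t \geq 0}\,(1 - \kappa t)\,e^t =
\kappa\,e^{1/\kappa - 1}.
$$
Letting $\delta \to 0$, so that $\kappa \to 1$, we obtain \eqref{goal}.
This completes the proof of Theorem \ref{main}.
\qed

\begin{remark}
When $\alpha(\mu) > \frac12$, the constants $c$ with $\mu \in \PP_c$ fill a half-line.
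In the regime of Theorem \ref{main}, this freedom almost disappears. Suppose that
$\mu \in \PP_c \cap \PP_{c'}$ with $c < c'$. The inequalities $\psi_{c'}(0,\cdot) \geq 0$
and $g \geq 0$ give $cg \geq (c' - c)\,(1 - p_0 - p)^+$, and hence
$$
(c' - c) \int_0^1 (1 - p_0 - p)^+\,dx \leq c\,p_0.
$$
By \eqref{tail}, the integral tends to 1 as $c \to 0$. Therefore
$c'/c \leq 1 + (e + o(1))\,q(c)$, so every positive representation of such a measure
with marginals proportional to $\mu$ has the best constant up to an exponentially
small relative error.
\end{remark}

\end{document}
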